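\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathrm{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{\lVert #1\rVert_{\mathrm{tr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Gn}{G^{\mathrm{near}}}
\newcommand{\Gf}{G^{\mathrm{far}}}

\begin{document}

\title[A Stable Kadison--Singer Theorem]{Column Paving, Local Repair,\\ and a Stable Kadison--Singer Theorem}
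\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution of the Kadison--Singer problem implies that a matrix $A$ with unit columns can be split into $O(\norm{A}^2)$ well-conditioned column submatrices, and recent algorithms find such a partition in polynomial time. These constructions do not tell us how much of the partition survives when the matrix changes.

We prove that the partition can be maintained under insertions and deletions of columns while moving only a constant number of columns per update, in amortized expectation. The constant is universal, the number of blocks has optimal order, and the algorithm runs in expected polynomial time. We also allow the whole Gram matrix to drift, and we keep the blocks bounded in norm with a number of moves proportional to the trace-norm length of its path. The main ingredient is a counting theorem, which shows that every unbalanced signing of the columns has a certificate in a sparse family. Random signs can therefore be repaired locally, as in the Lov\'asz Local Lemma. The argument is self-contained and does not use the Kadison--Singer theorem.
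\end{abstract}

\maketitle

\section{Introduction}

\emph{Column paving} is the task of splitting the columns of a matrix into a few blocks, each of them well conditioned. Column subset selection asks for just one such block. Bourgain and Tzafriri~\cite{BT87} showed that a large block always exists, and Tropp~\cite{Tro08} found one by drawing columns at random and discarding those that spoil the sample. In a paving, no column may be discarded. This requirement leads to the Kadison--Singer problem, which Marcus, Spielman, and Srivastava~\cite{MSS15} solved by very different means.

We need a little notation. A matrix is \emph{standardized} if each column has Euclidean norm one. We write $A_\tau$ for a column submatrix and $H_{\tau\times\tau}$ for a principal submatrix. The symbols $\norm{\cdot}$, $\tnorm{\cdot}$, and $\kappa$ denote the spectral norm, the trace norm, and the condition number. The letter $\C$ stands for a positive universal constant whose value may vary, while subscripted constants stay fixed. Running times count operations on real numbers; we allow biased coins and exact Hermitian eigendecompositions at polynomial cost.

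Here is the static result. See~\cite{BCMS19} for this consequence of~\cite{MSS15}.

\begin{thm}[Marcus--Spielman--Srivastava]\label{thm:mss}
The columns of a standardized matrix $A$ can be partitioned into at most $\C\norm{A}^2$ blocks $\tau$ with $\kappa(A_\tau)\le\sqrt3$.
\end{thm}

The number of blocks has the right order because $\norm{A}^2\le\sum_\tau\norm{A_\tau}^2$. Polynomial-time algorithms for the underlying signing problem were found in 2026 by Ezeunala and Jiang~\cite{EJ26}, Kathuria~\cite{Kat26}, Song and Yue~\cite{SY26}, and Jadbabaie, Saberi, and Sra~\cite{JSS26}.

Now suppose that columns arrive and depart. Must the paving be rebuilt? Two examples indicate the range of behavior.
\begin{enumerate}
\item If every column is a standard basis vector, a new column conflicts only with its duplicates. We place it in a block that has none, and nothing else moves.
\item In general, a new column may be nearly orthogonal to each member of a block and still lie in the span of the block. It may be excluded from all blocks in this way, and no small set of columns need be responsible.
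\end{enumerate}
A stable paving has to keep the second situation rare without knowing which columns will come.

\subsection{Contributions}

Our matrices have $n$ column slots, and an empty slot holds the zero vector. The input sequence is fixed in advance and revealed one term at a time. After each term, the algorithm assigns every index to one of a fixed list of blocks. A \emph{move} occurs when the block of an index differs from its block at the previous time. Our main result is the following.

\begin{thm}[Stable paving]\label{thm:main}
Fix $q\ge1$ and $\eps\in(0,1)$. Let $A^0=0,A^1,\dots,A^T$ be real or complex matrices whose columns have norm zero or one. Assume that $\norm{A^t}^2\le q$ and that consecutive matrices differ in one column. A randomized algorithm maintains a partition of the nonzero columns into at most $\C q/\eps^4$ blocks such that
$$
\norm{(A^t_\tau)^*A^t_\tau-I}\le\eps\qquad\text{for every time $t$ and every block $\tau$.}
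$$
The expected total number of moves is at most $\C T$. The expected running time is $T$ times a polynomial in the dimensions, $q$, and $1/\eps$.
\end{thm}

The spectral guarantee holds with certainty. With $\eps=1/2$, we obtain a dynamic form of Theorem~\ref{thm:mss}, and the cost of maintenance is within a constant factor of the cost of placing the new columns.

We can also let all the columns change at once. Call an $n\times n$ matrix $\Gamma$ \emph{$q$-admissible} if it is positive semidefinite, its diagonal entries are at most one, and $\norm\Gamma\le q$. Define
$$
\dist(\Gamma,\Gamma')=\min_{J\subset\{1,\dots,n\}}\bigl\{\abs J+\tnorm{(\Gamma-\Gamma')_{J^c\times J^c}}\bigr\}.
$$

\begin{thm}[Paving along a path]\label{thm:drift}
Fix $q\ge1$, and let $\Gamma^0=0,\Gamma^1,\dots,\Gamma^T$ be $q$-admissible. A randomized algorithm maintains a partition of the indices into at most $\C q$ blocks $\tau$ with $\norm{\Gamma^t_{\tau\times\tau}}\le\C$. The expected total number of moves is at most
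$$
\C\sum\nolimits_t\dist(\Gamma^{t-1},\Gamma^t),
$$
and the expected running time is $T\cdot\mathrm{poly}(n,q)$.
\end{thm}

We know of no earlier dimension-free bound on the number of moves in either setting. The dynamic discrepancy method of Gupta et al.~\cite{GGKKS22}, which Akbas and Sra apply to matrices~\cite[App.~A.2]{AS26}, makes a number of changes that grows with the dimension. The repair algorithm in~\cite{JSS26} concerns graph signings and takes $O(n^3)$ expected insertion attempts. The work has two further consequences.
\begin{itemize}
\item Pavings of arbitrary Hermitian matrices with zero diagonal are stable in the same sense (Theorem~\ref{thm:herm}).
\item Weaver's form~\cite{Wea04} of the Kadison--Singer theorem follows from independent random signs and local resampling. Bilu and Linial~\cite{BL06} used this strategy for graphs, where connected vertex sets supply the locality. Theorem~\ref{thm:count} provides a substitute for connected sets that works for dense matrices.
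\end{itemize}
We do not improve the static bounds. For a single split into two parts, our error term is $q^{4/5}$, whereas~\cite{MSS15} achieves $q^{1/2}$.

\subsection{Overview}

Most of the work goes into maintaining one balanced split. Section~\ref{sec:cert} introduces the certificates of imbalance and states the counting theorem. Section~\ref{sec:alg} gives the algorithm that maintains the split. Section~\ref{sec:pave} derives the paving theorems, and Section~\ref{sec:future} lists open questions. Appendix~\ref{app:count} proves the counting theorem.

\section{Certificates of Imbalance}\label{sec:cert}

In this section, $\Gamma$ is real and $q$-admissible, and $q$ exceeds a large universal constant $\mathrm{q}_0$. Since $\Gamma^2\preccurlyeq q\Gamma$, we have
\begin{equation}\label{eq:row}
\sum\nolimits_j\abs{\Gamma_{ij}}^2\le q\qquad\text{for each $i$.}
\end{equation}
Write $\Gamma=A^*A$, where $A$ has real columns $a_j$. The \emph{discrepancy} of a signing $\xi\in\{\pm1\}^n$ is
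$$
\disc(\xi)=\Bigl\lVert\sum\nolimits_j\xi_ja_ja_j^*\Bigr\rVert .
$$

\subsection{Intuitions}

Consider $q$ copies of a large identity matrix, placed side by side. A random signing gives all copies of some basis vector the same sign, so its discrepancy is as bad as possible. Yet each defect is small and unlikely, and we can cure it by redrawing a few signs. We want the same picture for every matrix.

There are two obstacles. First, the imbalance in a direction $z$ may be spread over many magnitudes of $\ip{a_j}{z}$. We separate the magnitudes by approximating $z$ with integer combinations of columns. Second, tiny entries of $\Gamma$ can add coherently, so defects need not be connected in any graph of bounded degree. We replace connectedness with an isoperimetric inequality that every minimal defect satisfies.

\subsection{Probes}

Set
$$
\eta=q^{-1/5},\qquad K=q^{2/5},\qquad G=\eta\Gamma,\qquad
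\phi(x)=\frac{\abs x}{\sqrt{1+x^2}},\qquad \psi=\phi^4 .
$$
The function $\phi$ is subadditive, increases with $\abs x$, and is bounded by $\min\{\abs x,1\}$. Differentiation gives
\begin{equation}\label{eq:psi}
\abs{\psi'}\le4\phi^3\qquad\text{and}\qquad\abs{\psi''}\le12\phi^2 .
\end{equation}

A \emph{probe} is a nonzero vector $b\in\mathbb Z^n$. Its \emph{atoms} are the indices in its support, its \emph{size} is $\norm b_1$, and its \emph{field} is $f=Gb$. We define its \emph{mass} and its \emph{score} against $c\in[-2,2]^n$ by
$$
m(b)=\sum\nolimits_j\psi(f_j)\qquad\text{and}\qquad\Phi_c(b)=\sum\nolimits_jc_j\psi(f_j).
$$
Given a signing $\xi$ and a sign $\sigma$, write $\Phi_\sigma$ for the score with $c_j=\sigma\xi_j-\eta$. The pair $(b,\sigma)$ is a \emph{violator} if
$$
\Phi_\sigma(b)>g(\norm b_1),\qquad\text{where } g(s)=K(2s-\sqrt s).
$$

The next proof uses perceptron updates in a chaining argument. The idea of charging all scales to one Euclidean norm comes from Talagrand's work on ellipsoids and smooth convex bodies~\cite{Tal95}.

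\begin{prop}\label{prop:chain}
There is a universal constant $\C_0$ such that, whenever $\disc(\xi)>\C_0q^{4/5}$, a violator exists and can be found in time $\mathrm{poly}(n,q)$.
\end{prop}

\begin{proof}
Choose a unit vector $z$ and a sign $\sigma$ so that $x=A^*z$ satisfies $\sigma\sum_j\xi_jx_j^2=\disc(\xi)$. Note that $\norm x_2^2\le q$. Put $\ell=\lceil1/\eta\rceil$, let $h$ range over the grid $\{2^{k/\ell}:k\in\mathbb Z\}$, and define
$$
\mathcal I[F]=\frac{2\log2}{\ell}\sum\nolimits_hh^2F(h).
$$
This is a Riemann sum in the variable $\log h$ for $\int_0^\infty2hF(h)\,dh$. When $F(h)=\psi(y/h)$, the integral equals $y^2$, and $h^2F(h)$ is unimodal with maximum $y^2/4$. This observation and a geometric series give
\begin{equation}\label{eq:riemann}
\bigl\lvert\mathcal I[\psi(y/h)]-y^2\bigr\rvert\le\C\eta y^2
\qquad\text{and}\qquad \mathcal I[\phi(y/h)^3]\le\C y^2 .
\end{equation}

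We construct $b_h\in\mathbb Z^n$ so that $z_h=h\eta Ab_h$ and $\rho_h=A^*(z-z_h)$ satisfy $\norm{\rho_h}_\infty\le h\eta$. For $h\ge1/\eta$, take $b_h=0$. Otherwise, start from $2b_{2h}$. While some entry of the residual exceeds $h\eta$ in magnitude, add its sign to the same entry of $b_h$. Each step decreases $\norm{z-z_h}_2^2$ by at least $h^2\eta^2$. Let $\delta_h$ be $h^2\eta^2$ times the number of steps. The grid is a union of $\ell$ dyadic chains, so $\sum_h\delta_h\le\ell$. Moreover, $h^2\norm{b_h}_1\le\eta^{-2}\sum_{k\ge0}2^{-k}\delta_{2^kh}$, whence
\begin{equation}\label{eq:size}
\mathcal I[g(\norm{b_h}_1)]\le2K\,\mathcal I[\norm{b_h}_1]\le6K/\eta^2=6q^{4/5}.
\end{equation}

Next, we bound the residuals. The vector $\rho_{2h}-\rho_h=A^*(z_h-z_{2h})$ has entries of magnitude at most $3h\eta$, and so
$$
\norm{z_h-z_{2h}}_2^2=h\eta\ip{b_h-2b_{2h}}{\rho_{2h}-\rho_h}\le3\delta_h .
$$
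It follows that $\norm{\rho_{2h}-\rho_h}_4^4\le27qh^2\eta^2\delta_h$. Since $\rho_h\to0$ as $h\to0$, the triangle inequality and Jensen's inequality yield $\norm{\rho_h}_4^4\le\C qh^2\eta^2\sum_{k\ge1}2^{-k/2}\delta_{2^{-k}h}$. Therefore,
\begin{equation}\label{eq:resid}
\mathcal I\bigl[\norm{\rho_h/h}_4^4\bigr]\le\C\eta^2q .
\end{equation}

The field of $b_h$ is $(x-\rho_h)/h$. For $\abs r\le\eta$, the bound~\eqref{eq:psi} gives $\abs{\psi(y-r)-\psi(y)}\le16(\eta\phi(y)^3+r^4)$. Combine this inequality with~\eqref{eq:riemann}--\eqref{eq:resid} to obtain
$$
\mathcal I\bigl[\Phi_\sigma(b_h)-g(\norm{b_h}_1)\bigr]\ge\disc(\xi)-\C q^{4/5}.
$$
For suitable $\C_0$, the right side exceeds $4$. Scores never exceed $2n$, so the terms with $h<1/n$ contribute at most $4$. Hence $(b_h,\sigma)$ is a violator for some $h\in[1/n,1/\eta)$. These probes take at most $\ell n^2/\eta^2$ steps to construct.
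\end{proof}

\subsection{Cohesion}\label{sec:cohesion}

The term $-\sqrt s$ in the threshold forces a minimal violator to hold together. For the sake of computation, we test this property on a short list of cuts.

Fix $\mu>0$. Two indices $i,j$ are \emph{linked} if $i=j$ or $\abs{G_{ij}}\ge\mu$. They are \emph{adjacent} if some index is linked to both. Adjacency induces a graph on the atoms of a probe $b$. A \emph{ball} of $b$ is a metric ball in this graph, for any center, any radius, and any $\mu$. There are $O(n^4)$ balls. A nonempty set $D$ of atoms is \emph{proper} if it omits some atom. It then splits $b$ into two \emph{parts}, the restriction $b_D$ and the remainder $b-b_D$.

A probe is \emph{cohesive} if there is a vector $c\in[-2,2]^n$ such that every proper ball $D$ satisfies
\begin{equation}\label{eq:cohesive}
\Phi_c(b)-\Phi_c(b_D)-\Phi_c(b-b_D)\ge\min\{\norm{b_D}_1,\norm{b-b_D}_1\}^{1/2}.
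\end{equation}
This property depends on $\Gamma$ but not on the signing.

\begin{prop}\label{prop:minimal}
Let $b$ have size $s$, and suppose that $\Phi_\sigma(b)\ge g(s)-1$. Suppose also that $\Phi_\sigma(b')\le g(\norm{b'}_1)+1$ for both parts $b'$ of each split along a proper ball. Then $b$ is cohesive, and $\Phi_\sigma(b)\ge Ks/2$.
\end{prop}

\begin{proof}
If the parts have sizes $s'\le s''$, the left side of~\eqref{eq:cohesive} is at least
$$
K(\sqrt{s'}+\sqrt{s''}-\sqrt s)-3\ge K\sqrt{s'}/2-3\ge\sqrt{s'}.
$$
The second claim holds because $g(s)\ge Ks$.
\end{proof}

A graph of degree $Q$ has $Q^{O(s)}$ connected sets of size $s$ through a given vertex. The central fact in this paper is that cohesive probes obey the same estimate, however dense the matrix may be. The proof occupies Appendix~\ref{app:count}.

\begin{thm}[Counting]\label{thm:count}
Fix an index $o$, a size $s$, and a number $Q\ge q$. There is a list of at most $Q^{\C s}$ probes that contains every cohesive probe $b$ with
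$$
b_o\ne0,\qquad\norm b_1=s,\qquad m(b)\le Qs .
$$
The list can be generated from $\Gamma$ in time $Q^{\C s}\,\mathrm{poly}(n)$.
\end{thm}

We use the theorem through the \emph{weight} of a probe,
$$
w(b)=\tfrac18\bigl(\eta^2m(b)+\eta K\norm b_1\bigr).
$$

\begin{cor}\label{cor:catalog}
For each index $i$ and size $s$, there is a catalog $\mathcal L(i,s)$ of probes of size $s$, determined by $\Gamma$, that contains every cohesive probe of size $s$ with an atom at $i$ and satisfies
$$
\sum\nolimits_{b\in\mathcal L(i,s)}\e^{-w(b)/2}\le q^{-20s}.
$$
Its members of weight at most $W$ can be listed in time $\e^{W}\mathrm{poly}(n)$.
\end{cor}

\begin{proof}
For $k\ge0$, take the list with $Q=2^kq$. Keep its probes of size $s$ for which $k$ is the least nonnegative integer with $m(b)\le2^kqs$. Each has weight at least $w_k=2^kq^{1/5}s/8$. Since $q$ is large, $(2^kq)^{\C s}\le\e^{w_k/4}$ and $\sum_k\e^{-w_k/4}\le q^{-20s}$. To find the members of weight at most $W$, we need only the lists with $w_k\le W$.
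\end{proof}

\section{An Algorithm for Stable Halving}\label{sec:alg}

We now maintain a split into two parts.

\begin{thm}\label{thm:half}
Let $q\ge\mathrm q_0$, let $\Gamma^0=0,\Gamma^1,\dots,\Gamma^T$ be $q$-admissible, and put $V=\sum_t\tnorm{\Gamma^t-\Gamma^{t-1}}$. A randomized algorithm maintains a partition into two sets $\tau$ with
$$
\norm{\Gamma^t_{\tau\times\tau}}\le q/2+\C_1q^{4/5}.
$$
It makes at most $q^{-6}V$ moves in expectation, and its expected running time is $T\cdot\mathrm{poly}(n,q)$.
\end{thm}

We begin with two reductions. Ignore each new matrix until its trace-norm distance from the last one processed is at least one. This adds at most one to the norm bound, it does not increase the variation, and it leaves at most $V$ updates.

Next, replace $\Gamma$ by its real part. This preserves admissibility and does not increase the variation. The real part is the Gram matrix of the vectors $a_j$ in the underlying real space, and
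$$
\abs{\ip{a_j}{z}}^2=(\operatorname{Re}\ip{a_j}{z})^2+(\operatorname{Re}\ip{a_j}{\mathrm iz})^2 .
$$
Thus the complex discrepancy is at most twice the real one. Each sign class has norm at most half the sum of $q$ and the discrepancy. It therefore suffices to maintain $\disc(\xi)\le\C_0q^{4/5}$ for real matrices.

\subsection{Repairs}

A \emph{flaw} is a pair $(b,\sigma)$ with $\Phi_\sigma(b)\ge K\norm b_1/2$. To \emph{repair} it, put $x_j=\eta\psi(f_j)$. Form a set $S$ by selecting each index $j$ with $\xi_j=\sigma$ independently with probability $x_j/(1+x_j)$. Then redraw the signs in $S$ independently and uniformly. This is partial resampling in the sense of Harris and Srinivasan~\cite{HS19}. For any set $S$, define
$$
\omega(b,S)=\exp\Bigl\{-\frac\eta2\Bigl(1+\frac{3\eta}8\Bigr)m(b)-\frac{\eta K\norm b_1}8\Bigr\}\prod_{j\in S}\frac{x_j}2 .
$$

\begin{prop}\label{prop:repair}
The repair of a flaw selects a given set $S$ with probability at most $2^{\abs S}\omega(b,S)$. Furthermore,
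$$
\sum\nolimits_S\omega(b,S)\,(1+\eta/8)^{\abs S}\le\e^{-w(b)} .
$$
\end{prop}

\begin{proof}
The probability is zero or $\prod_{j\in S}x_j\big/\prod_{\xi_j=\sigma}(1+x_j)$. By the definition of a flaw,
$$
\sum\nolimits_{\xi_j=\sigma}\psi(f_j)\ge(1+\eta)m(b)/2+K\norm b_1/4 .
$$
Now use $\log(1+x_j)\ge(1-\eta/2)x_j$ and $(1-\eta/2)(1+\eta)\ge1+3\eta/8$. For the second claim, note that
$$
\sum_S\prod_{j\in S}\frac{(1+\eta/8)x_j}2\le\exp\Bigl\{\frac\eta2\Bigl(1+\frac\eta8\Bigr)m(b)\Bigr\}.\qedhere
$$
\end{proof}

\subsection{Counters}

One change may affect every score, although most scores change very little. We record the disturbance by charging the indices. When we redraw the sign at $j$, each index $i$ receives the charge $\Gamma_{ij}^2$. When $\Gamma$ is replaced by $\Gamma'=\Gamma+\Delta$, let $\pi$ be the diagonal of $(\Delta^2)^{1/2}$, and give index $i$ the charge
$$
\pi_i+\sum\nolimits_j\bigl(\Gamma_{ij}^2+(\Gamma'_{ij})^2\bigr)\pi_j .
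$$
By~\eqref{eq:row}, the total charge is at most $q$ for a redraw and at most $3q\tnorm\Delta$ for an update.

\begin{prop}\label{prop:charge}
Let $b$ have size at most $s$. A redraw or an update changes each of $\Phi_\sigma(b)$ and $m(b)$ by at most $4qs^3$ times the total charge it places on the atoms of $b$.
\end{prop}

\begin{proof}
Let $X$ be the set of atoms. We have $f_j^2\le s^2\sum_{i\in X}\Gamma_{ij}^2$. A redraw at $j$ changes the score by at most $2\psi(f_j)\le2f_j^2$, and it does not change the mass.

For an update, move along the segment from $\Gamma$ to $\Gamma'$. The derivative of $\Phi_c(b)$ is $\eta\ip{y}{\Delta b}$, where $y_j=c_j\psi'(f_j)$. We have $\abs{y_j}\le8f_j^2$, $\norm f_2\le qs$, and $\abs{\Delta_{ij}}\le\sqrt{\pi_i\pi_j}$. By Cauchy--Schwarz,
\begin{align*}
\abs{\ip y{\Delta b}}&\le8\Bigl(\sum\nolimits_jf_j^2\sqrt{\pi_j}\Bigr)\Bigl(\sum\nolimits_i\abs{b_i}\sqrt{\pi_i}\Bigr)\\
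&\le8qs^3\Bigl(\sum\nolimits_{i\in X}\sum\nolimits_j\bigl(\Gamma_{ij}^2+(\Gamma'_{ij})^2\bigr)\pi_j\Bigr)^{1/2}\Bigl(\sum\nolimits_{i\in X}\pi_i\Bigr)^{1/2}.
\end{align*}
Apply the arithmetic--geometric mean inequality. The mass is the score with all $c_j=1$.
\end{proof}

Put $L=2\log(2n)$. For each index $i$ and each positive integer $s\le L$, a counter $(i,s)$ accumulates the charge on $i$. The counter is \emph{due} if its value is at least $1/(4qs^4)$.

\subsection{The algorithm}

To \emph{shrink} a violator $(b,\sigma)$, we examine its splits along proper balls. If $w(b)\le L$, we examine its splits along all proper sets. Whenever one of the parts is a violator with the same sign $\sigma$, we replace $b$ by that part and start again. The procedure ends after at most $n$ replacements. It takes polynomial time because $w(b)\le L$ implies $\norm b_1\le L$.

\begin{center}
\fbox{\begin{minipage}{.92\textwidth}
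\textbf{Algorithm 1.} \textsc{Stable-Halving}

\smallskip
Draw $\xi$ uniformly, and set all counters to zero. When a new matrix arrives, charge the counters and take turns as follows. Every redraw also charges the counters. Ties are broken by a fixed rule.
\begin{enumerate}
\item \emph{Local turn.} If a counter is due, take the first such counter $(i,s)$. Look for a flaw $(b,\sigma)$ with $b\in\mathcal L(i,s)$ and $w(b)\le L+1$. If there is one, repair it. Otherwise, reset this counter to zero.
\item \emph{Global turn.} If no counter is due, compute $\disc(\xi)$. If it is at most $\C_0q^{4/5}$, report $\xi$ and wait for the next matrix. Otherwise, find a violator by Proposition~\ref{prop:chain}, shrink it, and repair it.
\end{enumerate}
\end{minipage}}
\end{center}

Every reported signing has the required discrepancy. A global turn may act anywhere among the $n$ indices, and the next result shows that its probe is heavy enough to pay for this freedom.

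\begin{prop}\label{prop:global}
Each probe repaired in a global turn is cohesive and has weight greater than $L$.
\end{prop}

\begin{proof}
Cohesion follows from Proposition~\ref{prop:minimal}. Suppose that $w(b)\le L$, and let $s$ be the size of $b$. Since $b$ has been shrunk, no part of any split is a violator with sign $\sigma$.

Consider the last moment at which a counter $(i,s)$ with $b_i\ne0$ was reset, or the start of the algorithm if there is none. No counter is due now, so the atoms have since received a total charge below $1/(4qs^3)$. By Proposition~\ref{prop:charge}, the scores of $b$ and of all its parts have changed by at most one. So has the weight of $b$. By Proposition~\ref{prop:minimal}, at the earlier moment $(b,\sigma)$ was a flaw, and $b$ was cohesive with weight at most $L+1$. The counter $(i,s)$ could not have been reset then. Nor could the moment have been the start, when all scores were zero.
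\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}

We count executions with the resampling table of Moser and Tardos~\cite{MT10}. Haeupler et al.~\cite{HMRST26} have used this kind of accounting for dynamic constraint satisfaction.

Call a turn \emph{idle} if it makes no repair. The \emph{transcript} records, for each turn, either that it was idle or the triple $(b,\sigma,S)$. Because the input is fixed, an initial segment of the transcript determines the current matrix, all counters, and the type of the next turn.

We claim that a given initial segment occurs with probability at most $\prod\omega(b,S)$, where the product runs over its repairs. To see this, give each index an infinite sequence of independent signs, to be used in order. The segment determines which entries are current at each repair, and it requires the current entries in $S$ to equal $\sigma$. These entries are discarded at once, so no entry is constrained twice. The table meets the requirements with probability $\prod2^{-\abs S}$. Given such a table, Proposition~\ref{prop:repair} bounds the probability of selecting the recorded sets by $\prod2^{\abs S}\omega(b,S)$. The claim follows.

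Assign a multiplier to each turn. It is $\e\,(1+\eta/8)^{\abs S}$ for a repair, $\exp(-q^{-10s})$ for an idle local turn at $(i,s)$, and $\exp(-q^{-10})$ for an idle global turn. Set $\omega=1$ for idle turns. Now sum the product of $\omega$ and the multiplier over the possible outcomes of the next turn. For a local turn, Proposition~\ref{prop:repair} and Corollary~\ref{cor:catalog} bound the sum by
$$
\exp(-q^{-10s})+2\e\,q^{-20s}\le1 .
$$
For a global turn, we also use Proposition~\ref{prop:global} and obtain the bound
$$
\exp(-q^{-10})+2\e\cdot n\,\e^{-L/2}\sum\nolimits_{s\ge1}q^{-20s}\le1 .
$$
Stop the algorithm after a fixed number of turns, if it has not finished. By induction on that number, the product of the multipliers has expectation at most one.

Let $F$ be the number of repairs and $R$ the number of redraws in the stopped execution. The total charge is at most $qR+3qV$. Thus there are at most $4qs^4(qR+3qV)$ idle local turns with size $s$. There are at most $V$ idle global turns. Jensen's inequality gives
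$$
\E F+\log(1+\eta/8)\,\E R\le q^{-7}(\E R+V)+q^{-10}V .
$$
Hence $\E R\le q^{-6}V$ and $\E F\le V$. By monotone convergence, these bounds hold without stopping. Each move requires a redraw, so the bound on moves follows.

Each update or repair is followed by at most $nL+1$ idle turns before the next update or repair. In particular, the algorithm finishes almost surely. Each turn takes polynomial time, and $V\le2nT$. This proves the bound on the running time.\qed

\section{The Paving Theorems}\label{sec:pave}

We combine independent copies of the algorithm in stages. The input of a copy depends only on earlier stages. After conditioning on those stages, we may regard it as fixed. The running times below follow by adding the costs of polynomially many copies. We pad principal submatrices with zeros so that they remain $n\times n$.

\subsection{Proof of Theorem~\ref{thm:drift}}

Set $q_1=q$ and $q_{k+1}=q_k/2+\C_1q_k^{4/5}$. Choose a universal $\mathrm q_*\ge\mathrm q_0$ so that $q_{k+1}\le3q_k/4$ whenever $q_k\ge\mathrm q_*$. If $q<\mathrm q_*$, one block suffices. Otherwise, let $d$ be the least integer with $q_{d+1}<\mathrm q_*$. Then
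$$
\mathrm q_*/2\le q_{d+1}=2^{-d}q\prod\nolimits_{k\le d}(1+2\C_1q_k^{-1/5})\le\C\,2^{-d}q ,
$$
so $2^d\le\C q$. Build a binary tree with $d$ levels of internal nodes. A node at level $k$ applies Theorem~\ref{thm:half} with parameter $q_k$ and passes its two principal submatrices to its children. The leaves are the blocks, and each has norm at most $\mathrm q_*$.

It remains to count moves. By~\eqref{eq:row}, erasing one row and column of a $q_k$-admissible matrix changes it by at most $2\sqrt{q_k}$ in trace norm. Thus $\tnorm{\Gamma-\Gamma'}\le4\sqrt{q_k}\dist(\Gamma,\Gamma')$ for such matrices. Let $D_k$ be the sum of the distances between consecutive inputs, over all nodes at level $k$, and let $R_k$ be the number of moves made at these nodes. Theorem~\ref{thm:half} gives $\E R_k\le q_k^{-5}\E D_k$.

We also have $D_{k+1}\le D_k+2R_k$. Indeed, take a set $J$ that attains the distance for one update at a node. In both children, discard the indices that moved. In each child, also discard the remaining indices of $J$ that belong to it. What is left of the two differences is a pair of disjoint diagonal blocks of $(\Gamma-\Gamma')_{J^c\times J^c}$. Their trace norms add up to at most the trace norm of that matrix.

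Since $\sum_{k\le d}q_k^{-5}\le\C$, we conclude that $\E D_k\le\C D_1$ and $\sum_k\E R_k\le\C D_1$. An index can change its leaf only by moving at some node.\qed

\subsection{Hermitian matrices with zero diagonal}

To control both ends of the spectrum, we first make the rows short. For this purpose, we use Lov\'asz's local search for graph partitions~\cite{Lov66}.

\begin{thm}\label{thm:herm}
Let $H^0=0,H^1,\dots,H^T$ be Hermitian matrices with zero diagonal and norm at most one. Assume that update $t$ changes only the rows and columns in a given set $J_t$. For $\eps\in(0,1)$, a randomized algorithm maintains a partition into at most $\C/\eps^4$ blocks $\tau$ with $\norm{H^t_{\tau\times\tau}}\le\eps$. It makes at most $\C\sum_t\abs{J_t}$ moves in expectation and runs in expected time $T\cdot\mathrm{poly}(n,1/\eps)$.
\end{thm}

\begin{proof}
We first maintain $r\ge2$ classes. The \emph{load} of an index $i$ on a class is the sum of $\abs{H_{ij}}^2$ over the members $j$ of the class. Every index has load at most $1/r$ on some class. At update $t$, remove the indices of $J_t$, and reinsert each in a class of least load. Then, while some index has load above $2/r$ on its own class, transfer it to a class of least load. Consider the sum of $\abs{H_{ij}}^2$ over unordered pairs in a common class. An insertion raises it by at most $1/r$, and a transfer lowers it by more than $1/r$. So there are at most $\sum_t\abs{J_t}$ transfers.

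Let $B$ be the principal submatrix of a class. The matrix $\Gamma=(r/2)B^2$ is $(r/2)$-admissible, so Theorem~\ref{thm:drift} splits the class into at most $\C r$ blocks with
$$
\norm{H_{\tau\times\tau}}^2\le\norm{(B^2)_{\tau\times\tau}}\le\C/r .
$$
Take $r$ to be a suitable integer of order $1/\eps^2$.

For one update, let $J$ contain the indices that enter or leave the class, together with its members in $J_t$. Outside the rows and columns in $J$, the matrix $B^2$ changes only through the outer products of its old and new columns indexed by $J$. Each of these products has trace at most $2/r$. The distance between consecutive values of $\Gamma$ is therefore at most $3\abs J$. The sum of $\abs J$ over all classes and times is at most $4\sum_t\abs{J_t}$, so Theorem~\ref{thm:drift} gives the bound on moves.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:drift} to $\Gamma^t=(A^t)^*A^t$. Each update has distance at most one. We obtain at most $\C q$ groups whose Gram matrices have norm at most a constant $\C_2\ge1$, at an expected cost of $\C T$ moves.

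For each group, let $H$ be its Gram matrix with the diagonal erased. Then $\norm H\le\C_2$. Apply Theorem~\ref{thm:herm} to $H/\C_2$ with accuracy $\eps/\C_2$. The rows and columns that need updating are those of the replaced column and of the indices that change groups. Their expected total number is at most $\C T$. We end with at most $\C q/\eps^4$ blocks and $\C T$ expected moves. The nonzero columns $\tau$ in a block satisfy $\norm{A_\tau^*A_\tau-I}=\norm{H_{\tau\times\tau}}\le\eps$.\qed

\section{Future Directions}\label{sec:future}

Our bound on moves is amortized, and it requires the input to be independent of the algorithm's coins. We have not proved a bound for each individual update or for inputs that react to the partition. It would also be interesting to obtain the optimal error $q^{1/2}$ in Theorem~\ref{thm:half} and the optimal number $O(\eps^{-2})$ of blocks in Theorem~\ref{thm:herm}. Finally, our constants are enormous, and the local turn relies on enumeration. A practical method would need a better way to find small flaws.

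\appendix

\section{Counting Cohesive Probes}\label{app:count}

We prove Theorem~\ref{thm:count} by describing a probe through a sequence of increasingly sparse random sketches. Each sketch determines a set of candidate indices, and cohesion places most of the next denser sketch near that set. The ingredients are ball growing, Maurey's sampling method~\cite{Pis81}, and the fingerprint idea of Kleitman and Winston~\cite{KW82}. About the symmetric matrix $G$, we use only that $\abs{G_{ij}}\le1$ and $\norm G\le Q$, where $Q$ is large.

\subsection{One scale}

Fix a probe $b$ as in the theorem and a vector $c$ that verifies~\eqref{eq:cohesive}. Let $X$ be the set of atoms, and define
$$
f=Gb,\qquad y_j=c_j\psi'(f_j),\qquad p_j=\abs{b_j}+\psi(f_j),\qquad P=2Qs .
$$
Then $\sum_jp_j\le P$ and $\abs{y_j}\le8\psi(f_j)^{3/4}\le8$. Given a scale $N\ge Q^{20}$, put
$$
M=N^{1.1},\qquad R=N^{0.9},\qquad\theta=N^{-20},\qquad\mu=N^{-50}.
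$$
Links and adjacency refer to this value of $\mu$. Each index is linked to at most $1+Q^2/\mu^2$ indices, so it is adjacent to at most $N^{201}$. Write $G=\Gn+\Gf$, where $\Gn$ retains the entries at linked pairs. The columns of both matrices have Euclidean norm at most $Q$.

An index is \emph{heavy} if $p_j\ge N^{-16}$, and it is \emph{light} otherwise. All atoms are heavy. Let $p^+$ and $y^+$ be the restrictions of $p$ and $y$ to the heavy indices, and let $y^-=y-y^+$. We write $p^+(B)=\sum_{j\in B}p_j^+$. An index $i$ is an \emph{anchor} if at least one of the following holds:
$$
\abs{(\Gf b)_i}\ge\theta,\qquad\abs{(\Gf y^+)_i}\ge\theta,\qquad
W_i:=\sum\nolimits_j(\Gf_{ij})^2p_j^+\ge\theta^4 .
$$
An atom $i$ is \emph{exceptional} if $\abs{(Gy^-)_i}\ge N^{-2}$. Since $\norm{y^-}_2^2\le64N^{-8}P$, the number of exceptional atoms is at most $64Q^2N^{-4}P$.

\subsection{Cutting along a ball}

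Away from anchors and exceptional atoms, a ball interacts with the rest of the probe only through its boundary. Fix an atom, and let $D_r$ be the ball of radius $r$ about it. Put $s_r=\norm{b_{D_r}}_1$, with $D_{-1}=\emptyset$.

\begin{lem}\label{lem:cut}
Let $B$ contain $D_{r+1}$ and every index linked to $D_r$. Assume that $p^+(B)\le M$, that $B$ contains no anchor, and that $D_r$ contains no exceptional atom. Then
$$
\Phi_c(b)-\Phi_c(b_{D_r})-\Phi_c(b-b_{D_r})\le\C Q^2(s_{r+1}-s_{r-1})^2+\tfrac12 .
$$
\end{lem}

\begin{proof}
Abbreviate $D=D_r$ and $\lambda=s_{r+1}-s_{r-1}$, and note that $s_{r+1}\le M$. Put $u=Gb_D$ and $v=f-u$. The decomposition of $G$ gives $u=u'+u''$ and $v=v'+v''$, where one prime marks the near part and two primes mark the far part. The vectors
$$
\alpha=\Gn b_{D_r\setminus D_{r-1}}\qquad\text{and}\qquad\beta=\Gn b_{D_{r+1}\setminus D_r}
$$
have Euclidean norm at most $Q\lambda$. We need three facts.
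\begin{enumerate}
\item[(a)] We have $\norm u_\infty\le M$, $\norm\beta_\infty\le M$, $\norm u_2\le QM$, and $\norm{u''}_\infty\le\mu M\le\theta$.
\item[(b)] If $j$ is linked to $D$, then $v_j'=\beta_j$. Also, $\abs{v''_j}\le2\theta$ because $j$ is not an anchor.
\item[(c)] If $j$ is linked to $X\setminus D$, or if $j$ is not linked to $D$, then $u_j'=\alpha_j$.
\end{enumerate}
The identities in (b) and (c) hold because two atoms linked to $j$ are adjacent.

We must bound $\sum_jc_jE_j$, where $E_j=\psi(f_j)-\psi(u_j)-\psi(v_j)$. Taylor's theorem and~\eqref{eq:psi} give
\begin{equation}\label{eq:taylor}
\abs{E_j}\le12\abs{u_jv_j}
\qquad\text{and}\qquad
\abs{E_j-\psi'(f_j)u_j}\le13u_j^2\bigl(\phi(f_j)^2+\phi(u_j)^2\bigr).
\end{equation}
Let $J$ be the set of heavy indices linked to $D$, so that $\abs J\le MN^{16}$. On $J$, we use the first estimate. Facts (a)--(c) give $\abs{u_jv_j}\le\abs{\alpha_j\beta_j}+3\theta M$, and hence
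$$
\sum\nolimits_{j\in J}\abs{u_jv_j}\le Q^2\lambda^2+3N^{-1.8}.
$$

Outside $J$, we use the second estimate. A heavy index $j\notin J$ has $u_j=u_j''$. The linear terms therefore add up to
$$
\sum\nolimits_{j\notin J}y_ju_j=\ip{b_D}{Gy^-}+\ip{b_D}{\Gf y^+}-\sum\nolimits_{j\in J}y_ju_j'' ,
$$
which has magnitude at most $MN^{-2}+M\theta+8\theta\abs J\le2N^{-0.9}$. The heavy remainder terms are controlled by
$$
\sum\nolimits_{j\text{ heavy}}(u''_j)^2\le N^{16}\Bigl(\sum\nolimits_{i\in D}\abs{b_i}\sqrt{W_i}\Bigr)^2\le N^{16}M^2\theta^4\le N^{-1}.
$$

Finally, let $j$ be light, so that $\phi(f_j)\le N^{-4}$ and $\abs{f_j}\le2N^{-4}$. If (c) applies, then $\abs{u_j}\le\abs{\alpha_j}+\theta$. Otherwise, $v'_j=0$ and (b) applies, so $\abs{u_j}\le\abs{f_j}+2\theta$. In either case, $\abs{u_j}\le\max\{2\abs{\alpha_j},6N^{-4}\}$. It follows that
$$
\sum\nolimits_{j\text{ light}}u_j^2\bigl(\phi(f_j)^2+\phi(u_j)^2\bigr)\le8\norm\alpha_2^2+37N^{-8}\norm u_2^2\le8Q^2\lambda^2+N^{-1}.
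$$
Add the estimates, and recall that $N$ is large.
\end{proof}

Let $B_\rho(j)$ consist of the indices that can be reached from $j$ by a walk of at most $\rho$ steps in the adjacency graph whose interior vertices are atoms. This relation is symmetric. Call $j$ \emph{spoiled} if $j\in B_{R/2}(i)$ for an exceptional atom $i$ with $p^+(B_{R/2}(i))\le M$. Then
\begin{equation}\label{eq:spoiled}
p^+(\{\text{spoiled indices}\})\le64Q^2N^{-4}PM\le P/N .
\end{equation}

\begin{lem}\label{lem:grow}
Suppose that $j$ is heavy and not spoiled. Then $B_R(j)$ contains $o$, or it contains an anchor, or $p^+(B_R(j))>M$.
\end{lem}

\begin{proof}
Assume that all three alternatives fail. There is no exceptional atom $i$ in $B_{R/2}(j)$. Otherwise, $B_{R/2}(i)\subset B_R(j)$, and $j$ would be spoiled.

If $j$ were linked to no atom, we would have $\psi(f_j)\ge N^{-16}$ and $\abs{(\Gf b)_j}=\abs{f_j}\ge N^{-4}$, which would make $j$ an anchor. So $j$ is linked to an atom. Consider the balls $D_r$ about this atom for $0\le r\le R/2-2$. They omit $o$, so they are proper. Lemma~\ref{lem:cut} applies to each of them with $B=B_{R/2}(j)$. Together with~\eqref{eq:cohesive}, it gives
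\begin{equation}\label{eq:growth}
s_{r+1}-s_{r-1}\ge\frac{x_r^{1/4}}{\C Q},\qquad\text{where }x_r=\min\{s_r,s-s_r\}\in[1,M].
\end{equation}
Fix a power of two $x\in[1,M]$. The radii with $x\le x_r<2x$ form at most two intervals, and $s_r$ varies by less than $x$ on each. Sum~\eqref{eq:growth} over the interior of such an interval to see that it contains at most $2+\C Qx^{3/4}$ radii. Now sum over $x$ to obtain
$$
R/2-2\le\C QM^{3/4}\le\C N^{7/8}.
$$
This is impossible for large $N$.
\end{proof}

\subsection{Sketches and containers}

To \emph{round} a vector $x$ to multiples of $\Lambda$, replace its entries independently by one of the two nearest multiples, preserving the mean. The rounded entry has variance at most $\Lambda\abs{x_j}$ and expected magnitude $\abs{x_j}$.

Independently, round $p^+$ to multiples of $N$, and round $b$ and $y^+$ to multiples of $N^{17}$. Call the results $\hat p$, $\hat b$, and $\hat y$. The \emph{sketch} is the triple of integer vectors
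$$
\Sigma=(\hat p/N,\ \hat b/N^{17},\ \hat y/N^{17}).
$$
Its support is the union of the three supports, and $\norm\Sigma_1$ is the sum of the three $\ell_1$ norms. Since $\abs{b_j}\le p_j^+$ and $\abs{y^+_j}\le8N^{16}p_j^+$, we have
\begin{equation}\label{eq:sketch}
\mathbb P\{j\in\supp\Sigma\}\le10p_j^+/N\qquad\text{and}\qquad\E\norm\Sigma_1\le10P/N .
\end{equation}
The \emph{container} $\mathcal C$ consists of $o$, all indices linked to $\supp\Sigma$, and all indices $i$ for which at least one of the following holds:
$$
\abs{(G\hat b)_i}\ge\theta/2,\qquad\abs{(G\hat y)_i}\ge\theta/2,\qquad\sum\nolimits_jG_{ij}^2\hat p_j\ge\theta^4/2 .
$$
The container can be computed from $G$, $o$, $N$, and the sketch, without knowing $b$ or $c$. An index $j$ is \emph{tethered} if $B_R(j)$ meets $\mathcal C$.

\begin{lem}\label{lem:container}
We have $\E\abs{\mathcal C}\le N^{102}P$. Each heavy index that is not spoiled is tethered with probability at least $1-1/N$.
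\end{lem}

\begin{proof}
By~\eqref{eq:sketch}, the expected number of indices linked to the support is at most $N^{101}P$. The three conditions in the definition of $\mathcal C$ admit at most
$$
\frac{m(b)}{\psi(\theta/4)}+\frac{16Q^2\norm{\hat b-b}_2^2}{\theta^2},
\qquad\frac{4Q^2\norm{\hat y}_2^2}{\theta^2},
\qquad\frac{2Q^2\norm{\hat p}_1}{\theta^4}
$$
indices, respectively. We have $\E\norm{\hat b-b}_2^2\le N^{17}s$, $\E\norm{\hat y}_2^2\le8N^{33}P$, and $\E\norm{\hat p}_1\le P$. The first claim follows.

Next, we check that an anchor $i$ belongs to $\mathcal C$ with probability at least $1-1/N$. Suppose that $W_i\ge\theta^4$. The sum $\sum_j(\Gf_{ij})^2\hat p_j$ has mean $W_i$ and variance at most $N\mu^2W_i$. By Chebyshev's inequality, it falls below $W_i/2$ with probability at most $4N\mu^2/\theta^4\le1/N$.

Suppose instead that $W_i<\theta^4$. Then one of $(\Gf\hat b)_i$ and $(\Gf\hat y)_i$ has a mean of magnitude at least $\theta$. Its variance is at most $8N^{33}W_i$. So its magnitude is at least $\theta/2$, except with probability $32N^{33}\theta^2\le1/N$. If $i$ is linked to $\supp\Sigma$, then $i\in\mathcal C$ anyway. If it is not, we may replace $\Gf$ by $G$ in this coordinate, and again $i\in\mathcal C$.

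Finally, if $p^+(B_R(j))>M$, then $\hat p$ vanishes on $B_R(j)$ with probability at most $\e^{-M/N}\le1/N$. Each alternative of Lemma~\ref{lem:grow} thus yields the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

For $k\ge1$, draw independent sketches $\Sigma_k$ at the scales $N_k=2^{k-1}Q^{20}$, and let $\mathcal C_k$ be their containers. Set $\Sigma_0=b$ and $U_0=X$, and define
$$
U_k=\supp\Sigma_k\cup\{j\in U_{k-1}:j\text{ is not tethered at scale }N_k\}.
$$
Every member of $U_{k-1}$ is heavy at scale $N_k$. Moreover, $\mathbb P\{j\in U_{k-1}\}\le p_j$. This is trivial for atoms, and it follows from~\eqref{eq:sketch} for other indices. Since $U_{k-1}$ is independent of $\Sigma_k$, the bounds~\eqref{eq:spoiled} and~\eqref{eq:sketch} and Lemma~\ref{lem:container} give $\E\abs{U_k}\le12P/N_k$.

As $Q$ is large, $\sum_k(22N_k^{-0.05}+N_k^{-1})<1$. By Markov's inequality, there is an outcome in which
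\begin{equation}\label{eq:good}
\abs{U_k}+\norm{\Sigma_k}_1\le PN_k^{-0.95}
\qquad\text{and}\qquad\abs{\mathcal C_k}\le N_k^{103}P\qquad\text{for all }k\ge1 .
\end{equation}
Fix this outcome. Let $k_*$ be the first $k\ge1$ with $PN_k^{-0.95}<1$. It depends only on $Q$ and $s$, and we have $U_{k_*}=\emptyset$ and $\Sigma_{k_*}=0$.

We now recover the sequence backward. Suppose that $(U_k,\Sigma_k)$ is known for some $1\le k\le k_*$, and put $\ell_k=\lceil4PN_k^{-0.05}\rceil$. For each tethered member of $U_{k-1}$, choose a walk that tethers it to $\mathcal C_k$. Let $Y$ be the set of vertices on these walks. Then $U_{k-1}\subset Y\cup U_k$, and each connected component of $Y$ meets $\mathcal C_k$. We also have $\abs Y\le\ell_k$. For $k\ge2$, this follows from $\abs Y\le(N_k^{0.9}+1)\abs{U_{k-1}}$. For $k=1$, every vertex of a walk except possibly the last is an atom, so $\abs Y\le2s\le\ell_1$.

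To identify $Y$, ask in a fixed order whether each member of $\mathcal C_k$ belongs to it, and then ask about the neighbors of each member found. No index is queried twice. There are at most $\abs{\mathcal C_k}+N_k^{201}\ell_k$ questions, and at most $\ell_k$ answers are positive. The number of possibilities for $Y$ is therefore at most
$$
\bigl(\e\,(\abs{\mathcal C_k}/\ell_k+N_k^{201})\bigr)^{\ell_k}\le N_k^{\C\ell_k}.
$$
Given $Y$, there are at most $4^{\ell_k}$ possibilities for $U_{k-1}$. The object $\Sigma_{k-1}$ consists of at most three integer vectors supported on $U_{k-1}$, with total $\ell_1$ norm at most $\ell_k$. This leaves at most $\C^{\ell_k}$ further possibilities.

For $k\le k_*$, we have $\ell_k\le8PN_k^{-0.05}=16s\,2^{-(k-1)/20}$. Hence the logarithm of the number of possibilities for $\Sigma_0=b$ is at most
$$
\C\sum_{k=1}^{k_*}\ell_k\log N_k\le\C s\sum_{k\ge1}2^{-k/20}(k+\log Q)\le\C s\log Q .
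$$
To generate the list, try all the choices in this reconstruction, and abandon each branch that violates~\eqref{eq:good}. This takes time $Q^{\C s}\,\mathrm{poly}(n)$.\qed

\end{document}
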